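\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\epsilon{\varepsilon}
\def\bigoh{\mathcal{O}}
\def\B{\mathrm{B}}
\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\X{\mathcal{X}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark1}[theorem]{Remark}
\newenvironment{remark}{\begin{remark1} \rm}{\end{remark1}}

\title{Lower bounds for computing minimal-norm solutions
       from matrix-vector products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We bound the accuracy with which any randomized, adaptive algorithm can
compute the minimal-norm solution of a full-rank complex system
$A_{m \times n} \, p = b$ from $l$ products with $A$ and $k$ iterations, each
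iteration applying $A^*$ and then $A$ to one vector. For $k < m \le l$, in
exact arithmetic, the least achievable mean-square relative error, in the
worst case over $A$, $b$, and all large $n$, lies between
$\prod_{j=1}^k (m-j)/(l+m+j)$ and $\prod_{j=1}^k (m-j)/(l+j)$.
Conjugate gradients with a sketched preconditioner attain the second value, so
no algorithm saves more than $m$ products over that method. The second value
is exactly optimal among algorithms which begin with $m$ nonadaptive products
with $A$ and whose outputs are unchanged by invertible recombinations of the
equations. Outside this class, a saving proportional to $m$ is possible: for
fixed $l/m > 1$ and large $m$, rescaling half of the triangular factor of a
Gaussian sketch gives a rate of convergence strictly better than $m/l$.
\end{abstract}

\section{Introduction}

Randomized solvers for very rectangular linear systems usually have two
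stages. They first compress the matrix to a small sketch, and then use the
sketch to precondition an iteration. A larger sketch buys faster convergence.
This article asks whether any algorithm can trade the one for the other on
substantially better terms.

Let $A_{m \times n}$ be a full-rank matrix with $m < n$, let
$b_{m \times 1} \ne 0$, and let $p_{n \times 1}$ be the solution of $Ap = b$
with the least Euclidean norm. Tygert~\cite{tygert} computes a vector $x$ with
\begin{equation}
\label{goal}
\| x - p \| \le \epsilon \, \| p \|
\end{equation}
by applying $A$ to $l$ random vectors, finding the shortest solution $c$ in
their span, and projecting $c$ onto the range of $A^*$ with the method
of~\cite{rokhlin-tygert}. He takes $l = 4m$ in practice, and the projection
uses $\bigoh(\log(\sqrt{n}/\epsilon))$ iterations. Related solvers appear
in~\cite{blendenpik} and~\cite{lsrn}; the latter has no factor $\sqrt{n}$ in
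its count of iterations.

We allow an algorithm $l$ products with $A$ and $k$ iterations, in any order,
on vectors chosen by any rule, and we do not charge for other computation. For
complex systems and $k < m \le l$, we prove that the least worst-case value
$e(m,l,k)$ of $\E \, \|x-p\|^2/\|p\|^2$ satisfies
\begin{equation}
\label{headline}
\prod_{j=1}^k \frac{m-j}{l+m+j} \;\le\; e(m,l,k) \;\le\;
\prod_{j=1}^k \frac{m-j}{l+j}.
\end{equation}
The worst case is over $A$, $b$, and $n > l+m+k$. The right-hand side is the
exact optimum for the ``basis-free'' algorithms defined in
Section~\ref{notation}, which include the usual sketch-and-precondition
methods. We also bound the probability of failure, for each fixed $n$. With
$l = 4m$ and $n \ge 20m$, for instance, every algorithm which reliably
achieves~(\ref{goal}) needs $\Omega(\min\{m, \log(1/\epsilon)\})$ iterations.
Finally, we show that the shift of $l$ by $m$ in our lower bounds cannot be
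reduced to $o(m)$. All of these bounds count products, not floating-point
operations.

The closest earlier work is that of Lacotte and Pilanci~\cite{lacotte-pilanci}
on overdetermined least squares. In the limit of large dimensions, they find
the best rate for methods whose steps are combinations of gradients
preconditioned by one fixed sketch. In our notation, the rate is $m/l$ for a
Gaussian sketch and $(m/l)(n-l)/(n-m)$ for a random orthonormal one. Our
bounds hold in finite dimensions, and assume nothing about the sketch, the
preconditioner, or the form of the steps. Lower bounds for solving from a
sketch without iterating appear in~\cite{pilanci-wainwright}
and~\cite{epperly-webber}. The bounds of~\cite{braverman},
\cite{derezinski-epperly-meyer}, and~\cite{shamir} apply to general adaptive
algorithms, but concern budgets of at most as many products as there are
equations; a sketch alone exceeds such a budget. The limitations of algorithms
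with no access to $A^*$ are studied in~\cite{derezinski-epperly-meyer},
\cite{halikias}, and~\cite{chen}.

Several ingredients of the proof have precedents. As in~\cite{braverman}
and~\cite{derezinski-epperly-meyer}, we use a family of random matrices which
is preserved by conditioning on a product. Our measure of progress is the
altitude of the right triangle underlying the hypercircle method of Prager and
Synge~\cite{prager-synge}. Independent beta variables arise in the matrix
models of~\cite{killip-nenciu} and~\cite{edelman-sutton}, and the law of the
error after one iteration, for $n = \infty$, is that of Reed, Mallett, and
Brennan~\cite{reed}. The rescaled triangular factor is modeled on the
covariance estimator of James and Stein~\cite{james-stein}. The main new step
is Lemma~\ref{altitude}, which limits how fast a query can shrink the
altitude.

Section~\ref{notation} fixes notation and the model of computation.
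Section~\ref{prelims} analyzes a single query to a random subspace.
Section~\ref{algorithm} gives the algorithm which attains the upper bound.
Section~\ref{proofs} proves the lower bounds and~(\ref{headline}).
Section~\ref{example} constructs the faster method.
Section~\ref{costs} converts the bounds into numbers of iterations, and
Section~\ref{conclusions} lists what remains open.

\section{Notation}
\label{notation}

This section collects the definitions used below.

All vectors and matrices are complex, and arithmetic is exact. A Gaussian
matrix has independent standard complex normal entries. We write $\Pi_V$ for
the orthogonal projector onto a subspace $V$, and $W \ominus V$ for the
orthogonal complement of $V$ in $W$. In these expressions a vector stands for
its span.

A {\it probe} selects a vector $v$ and returns $Av$. An {\it iteration}
selects a vector $y$ and returns $A^* y$ and $A A^* y$. An
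{\it $(l,k)$-algorithm} receives $m$, $n$, $b$, and a random seed, makes at
most $l$ probes and $k$ iterations, and outputs a vector $x$. Each choice may
be any measurable function of the information received so far. In particular,
any method using $l$ products with $A$ and $k$ products with $A^*$ is an
$(l,k)$-algorithm.

We call an algorithm {\it basis-free} if, for each seed,
\begin{enumerate}
\item it begins by probing $m$ linearly independent vectors which do not
depend on $A$ or $b$, and
\item its output for $(CA, Cb)$ is the same for every invertible
$C_{m \times m}$.
\end{enumerate}
The second condition says that the output depends on the set of solutions, and
not on the equations used to describe that set.

We write $\B(a,b)$ for a random variable with density proportional to
$t^{a-1} (1-t)^{b-1}$ on $(0,1)$, and set $\B(a,0) = 1$. The factors in a
product of such variables are always independent. We write $U \succeq V$ if
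$\P(U \le t) \le \P(V \le t)$ for all $t$. In this order, $\B(a,b)$ increases
with $a$ and decreases with $b$. We also use the standard identities
\begin{equation}
\label{betas}
\B(a,b) \, \B(a+b,b') \overset{\rm law}{=} \B(a,b+b'), \quad
\E \, \B(a,b) = \frac{a}{a+b}, \quad
\E \, \frac{1}{\B(a,b)} = \frac{a+b-1}{a-1},
\end{equation}
the last for $a > 1$. For integers $l \ge m$ and $k, g \ge 0$ with $g + k < m$
and $l + k < n$, we define
\begin{equation}
\label{Z}
Z_{l,k,g} = B_0 \prod_{j=1}^k B_j \, B'_j,
\end{equation}
where the factors are independent, $B_0 = \B(n-l, \, l-m+1)$, and
\begin{equation}
\label{factors}
B_j = \B(m-g-j, \; l-m+g+2j), \qquad
B'_j = \B(n-l-j, \; l-m+g+2j+1).
\end{equation}
The parameter $g$ is needed only for block methods. For $g = 0$,
\begin{equation}
\label{meanZ}
\E \, Z_{l,k,0} = \frac{n-l}{n-m+1}
\prod_{j=1}^k \frac{m-j}{l+j} \cdot \frac{n-l-j}{n-m+j+1}.
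\end{equation}

\section{Preliminaries}
\label{prelims}

This section studies the projection of a known vector onto a hidden random
subspace.

A {\it configuration} consists of an inner-product space $E$ of dimension
$m+d$, with $m,d \ge 1$, a subspace $X$ of dimension $m$, a nonzero vector
$c \in E$, and a subspace $R$ which $\Pi_X$ maps bijectively onto $X$. Only
$R$ is hidden. Put $N = E \ominus R$. In orthonormal bases of $X$ and
$X^\perp$, there is a unique matrix $M_{m \times d}$ such that
\begin{equation}
\label{graph}
R = \{ (y, M^* y) \}, \qquad N = \{ (-Mz, z) \}.
\end{equation}
Thus $R$ is the range of $A^*$ and $N$ is the null space of $A$, where
$A = (I \;\; M)$.

For an integer $D \ge 0$, we say that $R$ has law $\mu_D$ if $M$ has density
proportional to
\begin{equation}
\label{density}
\det(I + M M^*)^{-(m+d+D)}.
\end{equation}
The law $\mu_0$ is the unitarily invariant one. Indeed, if $(G_1 \;\; G_2)$ is
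Gaussian and $G_1$ is $m \times m$, then $M = G_1^{-1} G_2$ has density
proportional to
$\int |\det G_1|^{2d} \exp(-\tr G_1 (I + M M^*) G_1^*) \, dG_1$, which
is a multiple of~(\ref{density}) with $D = 0$. The density of $\mu_D$ with
respect to $\mu_0$ is proportional to $\Delta^D$, where
$\Delta = \det(I + M M^*)^{-1}$ is the squared modulus of the determinant of
$\Pi_X : R \to X$.

A {\it row query} is a nonzero $y \in X$; its answer is the vector $a \in R$
with $\Pi_X a = y$. A {\it null query} is a nonzero $z \in X^\perp$; its
answer is the vector $w \in N$ with $\Pi_{X^\perp} w = z$. We define
\begin{equation}
\label{potential}
p = \Pi_R \, c, \qquad \omega = \frac{\|p\|^2}{\|c\|^2}, \qquad
\frac{1}{h^2} = \frac{1}{\|p\|^2} + \frac{1}{\|c-p\|^2}.
\end{equation}
Under $\mu_D$, we have $0 < \omega < 1$ almost surely. The number $h$ is the
altitude of the right triangle with vertices $0$, $p$, and $c$, so that
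\begin{equation}
\label{triangle}
p = \omega c + h u, \qquad
h^2 = (1-\omega) \, \|p\|^2 = \omega \, \|c-p\|^2,
\end{equation}
where $u$ is a unit vector orthogonal to $c$.

Exchanging $(R,X,m)$ with $(N,X^\perp,d)$ preserves $\mu_D$ and $h$, and
replaces $\omega$ with $1-\omega$. Each statement about row queries therefore
has a dual for null queries.

The first lemma says that a query leaves a smaller configuration of the same
kind.

\begin{lemma}
\label{reduction}
Suppose that $R$ has law $\mu_D$, that $m \ge 2$, and that $a$ is the answer
to a fixed row query $y$. Define the reduced configuration by
\[
E' = E \ominus a, \qquad X' = X \ominus y, \qquad
R' = R \ominus a, \qquad c' = c - \Pi_a c.
\]

Then, conditionally on $a$, the subspace $R'$ has law $\mu_{D+1}$, with
dimensions $(m-1,d)$. Moreover, $p = \Pi_a c + p'$ and $c' - p' = c - p$.
Any further query can be answered from $a$ and at most one query of the same
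kind to the reduced configuration.
\end{lemma}

\begin{proof}
Take $y$ to be the first basis vector of $X$. Let $f^*$ be the first row of
$M$, and let $M_0$ consist of the other rows; then $a = (y,f)$. The complement
of $X'$ in $E'$ consists of the vectors $(-f^* z, 0, z)$, on which
$z' = (I + f f^*)^{1/2} z$ is an isometric coordinate. The elements of $N$ are
$(-f^* z, -M_0 z, z)$, and $N = E' \ominus R'$. The matrix of the reduced
configuration is therefore $M' = M_0 (I + f f^*)^{-1/2}$. Now
\[
\det(I + M M^*) = \det(I + f f^* + M_0^* M_0)
= (1 + \|f\|^2) \, \det(I + M' M'^*).
\]
Given $f$, the map $M_0 \mapsto M'$ is linear, and
$m+d+D = (m-1)+d+(D+1)$. This gives the law of $R'$. The formulae for $p'$
follow from $a \in R$.

The answer to a null query $z$ is the reduced answer to $(-f^* z, 0, z)$. The
answer to a row query $\tilde{y}$ differs from the reduced answer to
$\Pi_{X'} \tilde{y}$ by a multiple of $a$, which is found by comparing
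components along $y$.
\end{proof}

The next lemma bounds the decrease of the altitude in one query. The bound
does not depend on $\omega$, which will allow us to iterate it.

\begin{lemma}
\label{altitude}
Suppose that the hypotheses of Lemma~\ref{reduction} hold. Suppose further
that either $c \in X$ or $\Pi_X c \in \spn(y)$. Put $r = (h'/h)^2$, where $h'$
is the altitude of the reduced configuration.

Then, conditionally on $\omega$,
\begin{equation}
\label{onestep}
r \succeq \B(m-1, D+1).
\end{equation}
If $y = c$, the conditional law of $r$ is exactly $\B(m-1,D+1)$.
If $c \perp X$, it is $\B(m-1,1)$.
\end{lemma}

\begin{proof}
Scale $c$ so that $\|c\| = 1$, and put $\lambda = \sqrt{\omega/(1-\omega)}$.
Then~(\ref{triangle}) reads $p = h(\lambda c + u)$. The space $R \ominus p$ is
orthogonal to both $c$ and $u$. Define
\[
V = (R \ominus p) \oplus \spn(u), \qquad W = V \oplus \spn(c),
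\]
so that $\dim V = m$, $V \perp c$, and $R = W \ominus (c - \lambda u)$.
We prove the assertions conditionally on $\omega$ and $V$, when only $u$
remains random.

First, we find the law of $u$. Under $\mu_0$ it is uniform on the unit sphere
of $V$, by invariance under the unitary maps fixing $c$. The map
$\Pi_X : W \to X$ is onto; let the unit vector $\nu$ span its kernel. This map
factors through the orthogonal projection onto $W \ominus \nu$. The
determinant of that projection on the hyperplane $R$ has modulus equal to the
cosine of the angle between the normals $\nu$ and $c - \lambda u$. Hence,
under $\mu_D$, the density of $u$ on the sphere is proportional to
\begin{equation}
\label{tilt}
| \nu^* c - \lambda \, \nu^* u |^{2D}.
\end{equation}

Next, we express $r$ in terms of $u$. The space
$Y = \{ w \in W : \Pi_X w \in \spn(y) \}$ has dimension two, does not depend
on $u$, and contains $\nu$ and $a$. If $Y \subset V$, then $a \perp c$ and
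$r = 1$, so~(\ref{onestep}) holds; this cannot occur when $y = c$ or
$c \perp X$, since then $c \in Y$. Otherwise, the vectors $v \in V$ with
$\lambda c + v \in Y$ form a line $v_0 + \spn(e)$, where $\|e\| = 1$ and
$v_0 \perp e$. Almost surely, exactly one point $v$ on this line satisfies
$u^* v = 1$, and
\begin{equation}
\label{normv}
\|v\|^2 = \|v_0\|^2 + \frac{|1 - u^* v_0|^2}{|u^* e|^2}.
\end{equation}
For this point, $\lambda c + v$ is orthogonal to $c - \lambda u$. It thus lies
in $R \cap Y$, and is a multiple of $a$. Consequently,
\[
\|p'\|^2 = \omega - \frac{\lambda^2}{\lambda^2 + \|v\|^2}
= \frac{\omega \, (\|v\|^2 - 1)}{\lambda^2 + \|v\|^2},
\qquad \|c' - p'\|^2 = 1 - \omega.
\]
Substituting into~(\ref{potential}) and using $h^2 = \omega(1-\omega)$ gives
\begin{equation}
\label{ratio}
r = 1 - \|v\|^{-2}.
\end{equation}

Suppose that $\Pi_X c \in \spn(y)$. Then $Y = \spn(c,e)$ and $v_0 = 0$, so
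$r = 1 - |e^* u|^2$. Since $\nu \in Y$, the density~(\ref{tilt}) has the form
$|\alpha + \beta \, e^* u|^{2D}$. Its average over the phase of $e^* u$ is
\[
\sum_{j=0}^D \binom{D}{j}^2 |\alpha|^{2(D-j)} \, |\beta|^{2j} \, (1-r)^j.
\]
For uniform $u$, that phase is uniform and independent of $r$, and $r$ has law
$\B(m-1,1)$. Under $\mu_D$, the law of $r$ is therefore a mixture of the laws
$\B(m-1,j+1)$ with $0 \le j \le D$, which implies~(\ref{onestep}). If $y = c$,
then $\alpha = \nu^* c = 0$, and only $j = D$ occurs. If $c \perp X$, then
$\nu$ is a multiple of $c$, so $\beta = 0$, and only $j = 0$ occurs.

Finally, suppose that $c \in X$. Then $\nu \in V$, and~(\ref{tilt}) is
proportional to $|\nu^* u|^{2D}$. Fix $0 < t < 1$, and put $\tau = 1/(1-t)$
and $\sigma = \|v_0\|$. By~(\ref{normv}) and~(\ref{ratio}), the event
$\{r \le t\}$ has probability zero unless $\sigma^2 < \tau$. In that case,
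choose an orthonormal basis $e_1, \dots, e_m$ of $V$ with $e = e_1$ and
$v_0 = \sigma e_2$. Substituting
$|u_1|^2 = 1 - \sum_{i \ge 2} |u_i|^2$ in~(\ref{normv}) and completing the
square turns the event into
\begin{equation}
\label{ellipsoid}
\frac{\tau}{\tau - \sigma^2} \left| u_2 - \frac{\sigma}{\tau} \right|^2
+ \sum_{i=3}^m |u_i|^2 \le t.
\end{equation}
For uniform $u$, the vector $(u_2, \dots, u_m)$ is uniform on the unit ball of
$\mathbb{C}^{m-1}$. Comparing volumes, the uniform measure of the
event~(\ref{ellipsoid}) is $(1 - \sigma^2/\tau) \, t^{m-1} \le t^{m-1}$. The
set $\{ 1 - |\nu^* u|^2 \le t \}$ has uniform measure exactly $t^{m-1}$, and
the density~(\ref{tilt}) is at least as large at each of its points as at any
point outside it. Under $\mu_D$, this set is thus at least as likely as
$\{r \le t\}$. Its probability is $\P(\B(m-1,D+1) \le t)$, which
proves~(\ref{onestep}).
\end{proof}

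\section{Description of the algorithm}
\label{algorithm}

Suppose that $k < m \le l$ and $l + k < n$. The algorithm below repeats the
first three steps of the scheme in~\cite{tygert}, each time enlarging the
sketch by one vector from the range of $A^*$.

\begin{enumerate}
\item Draw a uniformly random subspace $\X_0 \subset \mathbb{C}^n$ of
dimension $l$, and obtain $A \, \Pi_{\X_0}$ by probing a basis.
\item For $j = 1, \dots, k$, solve $(A \, \Pi_{\X_{j-1}} A^*) \, y_j = b$, use
an iteration to obtain $a_j = A^* y_j$ and $A a_j$, and set
$\X_j = \X_{j-1} + \spn(a_j)$.
\item Form the shortest solution in $\X_k$, namely
$c_k = \Pi_{\X_k} A^* (A \, \Pi_{\X_k} A^*)^{-1} b$.
\item Output the orthogonal projection $x_k$ of $c_k$ onto
$\spn(a_1, \dots, a_k)$.
\end{enumerate}

If $A \, \Pi_{\X_0}$ has rank less than $m$, which has probability zero, the
output is $0$. This is a basis-free $(l,k)$-algorithm.

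\begin{remark}
The output is that of a familiar method. Put $H = A \, \Pi_{\X_0} A^*$. Then
\[
H y_{j+1} \in b + (A A^* - H) \spn(y_1, \dots, y_j),
\]
so the vectors $y_j$ span the Krylov spaces of $H^{-1} A A^*$ and $H^{-1} b$.
(They are almost surely independent, by the proof of Theorem~\ref{attained}.)
Since $c_k - p$ is orthogonal to every $a_j$, the vector $x_k$ is the best
approximation to $p$ in their span. It is therefore $A^*$ times the $k$th
conjugate gradient iterate for $A A^* y = b$ with preconditioner $H$, started
from $0$.
\end{remark}

\section{Proof of the bounds}
\label{proofs}

This section proves Theorem~\ref{main}, which contains~(\ref{headline}),
together with more precise results for fixed $n$.

Starting from a configuration with $c \in X$, we allow three kinds of moves,
passing to the reduced configuration after every query.
\begin{itemize}
\item A {\it null move} is any null query.
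\item A {\it blind move} is a row query $y$ with $y \perp c$.
\item A {\it double move} is any row query $y$, with answer $a$, followed by a
null query $z$ which spans $\spn(y,a) \ominus a$.
\end{itemize}
A blind move changes neither $c$ nor $p$. Midway through a double move, the
component of $c'$ orthogonal to $X'$ is $\Pi_y c - \Pi_a c$, a multiple of
$z$. Every null query $z$ is thus made when $c \in X \oplus \spn(z)$, so the
dual of Lemma~\ref{altitude} applies to it. Its answer $w$ replaces $X$ with
$(X \oplus \spn(z)) \ominus w$, and $c$ with $c - \Pi_w c$. Hence every move
ends with $c \in X$ again.

The next lemma bounds the progress of any sequence of moves, and shows that
the final altitude limits the accuracy of any estimate of $p$.

\begin{lemma}
\label{game}
Suppose that $R$ has law $\mu_D$ and $c \in X$. Suppose further that a
deterministic adaptive strategy makes $s$ null moves, $g$ blind moves, and $k$
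double moves, in any order, where $g + k < m$ and $s + k < d$. Let $\bar{h}$
be the final altitude, and let $x$ be any function of the answers.

Then, conditionally on $\omega$,
\begin{equation}
\label{Y}
\frac{\bar{h}^2}{h^2} \succeq \B(d-s,s) \prod_{j=1}^k
\B(m-g-j, \, D+s+g+2j-1) \; \B(d-s-j, \, D+s+g+2j).
\end{equation}
Moreover, conditionally on $\omega$ and all the answers,
\begin{equation}
\label{output}
\E \, \|x-p\|^2 \ge \bar{h}^2, \qquad
\P\bigl( \|x-p\| \ge \bar{h} \bigr) \ge \frac12.
\end{equation}
\end{lemma}

\begin{proof}
We first show that bounds for successive queries multiply. Let $a$ be the
answer to the first query, and let $\omega'$ belong to the reduced
configuration. By Lemma~\ref{reduction} and its dual, $\omega$ and $\omega'$
determine each other once $a$ is given, and $(a,\omega')$ determines
$r = (h'/h)^2$. Given $a$, the remaining queries form a deterministic strategy
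for a configuration with law $\mu_{D+1}$. Suppose that $r \succeq U$ given
$\omega$, and that $(\bar{h}/h')^2 \succeq U'$ given $(a,\omega')$, where $U$
and $U'$ are independent and have fixed laws. If $F$ is the distribution
function of $U'$, then
\begin{equation}
\label{chain}
\P\bigl( \bar{h}^2/h^2 \le t \mid \omega \bigr)
\le \E\bigl( F(t/r) \mid \omega \bigr) \le \E \, F(t/U) = \P(U U' \le t).
\end{equation}

We now prove~(\ref{Y}) by induction on $s+g+k$; with no moves, both sides
equal $1$.

If the first move is blind, then $h$ is unchanged, and $(m,D,g)$ becomes
$(m-1,D+1,g-1)$. This leaves the right-hand side of~(\ref{Y}) unchanged.

If the first move is a null move, it contributes the factor $\B(d-1,1)$, by
the dual of the last assertion of Lemma~\ref{altitude}. The triple $(d,D,s)$
becomes $(d-1,D+1,s-1)$, which leaves the product over $j$ unchanged.
By~(\ref{betas}), the remaining factor $\B(d-s,s-1) \, \B(d-1,1)$ has the law
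of $\B(d-s,s)$.

If the first move is a double move, Lemma~\ref{altitude} and its dual show
that it contributes at least $\B(m-1,D+1) \, \B(d-1,D+2)$. The parameters
$(m,d,D,k)$ become $(m-1,d-1,D+2,k-1)$. By induction, the later moves
contribute at least $\B(d-1-s,s)$ times the factors with $j \ge 2$
in~(\ref{Y}). We have
\[
\B(m-1,D+1) \succeq \B(m-g-1, \, D+s+g+1)
\]
and
\[
\B(d-1-s,s) \, \B(d-1,D+2) \overset{\rm law}{=} \B(d-s-1, \, D+s+2)
\succeq \B(d-s-1, \, D+s+g+2).
\]
These are the factors with $j = 1$. Since $\B(d-s,s) \le 1$, the induction is
complete.

For~(\ref{output}), denote the quantities of the final configuration by bars.
By Lemma~\ref{reduction} and~(\ref{triangle}), $p - x = \bar{h} \bar{u} + v$,
where $\bar{h}$ and $v$ are determined by $\omega$ and the answers. The
reflection which fixes $\bar{c}$ and negates its orthogonal complement
preserves $\bar{X}$, because $\bar{c} \in \bar{X}$. It therefore preserves the
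law of $\bar{R}$. It also preserves $\bar{\omega}$, and sends $\bar{u}$ to
$-\bar{u}$. The conditional law of $\mathrm{Re}(v^* \bar{u})$ is thus
symmetric about $0$, and~(\ref{output}) follows from
$\|x-p\|^2 \ge \bar{h}^2 + 2 \bar{h} \, \mathrm{Re}(v^* \bar{u})$.
\end{proof}

The next lemma supplies the hard linear system.

\begin{lemma}
\label{instance}
Suppose that $G_{m \times n}$ and $\xi_{n \times 1}$ are independent and
Gaussian, and that $G_1$ consists of the first $m$ columns of $G$. Put
$A = G_1^{-1} G$ and $b = A \xi$. Let $X$ be the span of the first $m$
coordinate vectors, let $R$ be the range of $A^*$, and let $c = (b,0)$.

Then, $\Pi_R \, c$ is the minimal-norm solution. Conditionally on $b$, the law
of $R$ has a density with respect to $\mu_1$ which depends only on $\omega$.
Moreover, $h^2/\|p\|^2$ has law $\B(n-m,1)$.
\end{lemma}

\begin{proof}
We have $A = (I \;\; M)$ and $Ac = b$, which gives the first assertion. Given
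$M$, the vector $b$ is normal with covariance $\Sigma = I + M M^*$, and
$b^* \Sigma^{-1} b = \|p\|^2 = \omega \|b\|^2$. The joint density of $(M,b)$
is therefore proportional to
\begin{equation}
\label{joint}
\det(\Sigma)^{-n-1} \exp(-\omega \|b\|^2),
\end{equation}
which gives the second assertion.

Fix $c \in X$. Under $\mu_0$, the variable $\omega$ has law $\B(m,n-m)$ and is
independent of $R \ominus p$. By~(\ref{triangle}), the matrix of
$\Pi_X : R \to X$ is block triangular in orthonormal bases beginning with
$p/\|p\|$ and $c/\|c\|$, with first entry $\sqrt{\omega}$. So $\Delta$ is
$\omega$ times a function of $R \ominus p$, and $\omega$ has law $\B(m+1,n-m)$
under $\mu_1$. Integrating the last factor of~(\ref{joint}) over $b$
multiplies this density by a constant times $\omega^{-m}$. Hence $\omega$ has
law $\B(1,n-m)$, and $h^2/\|p\|^2 = 1-\omega$.
\end{proof}

The two lemmas together give the lower bounds for fixed $n$.

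\begin{theorem}
\label{lower}
Suppose that $x$ is the output of one of the following, and that the indicated
variable $Z$ is defined by~(\ref{Z}) for the given parameters:
\begin{enumerate}
\item[(a)] any $(l,k)$-algorithm, with $Z = Z_{l+m,k,0}$;
\item[(b)] a basis-free $(l,k)$-algorithm, with $Z = Z_{l,k,0}$;
\item[(c)] any randomized adaptive algorithm which makes at most $l$ products
with $A$, and at most $q$ products with $A^*$ grouped into at most $k$ blocks,
the vectors of each block being chosen simultaneously, with $Z = Z_{l+m,k,q}$.
\end{enumerate}

Then, there is a distribution of full-rank systems $(A_{m \times n},b)$, the
same for all algorithms of the given kind, such that, for every
$\epsilon > 0$,
\begin{equation}
\label{lowerbounds}
\E \, \frac{\|x-p\|^2}{\|p\|^2} \ge \E \, Z, \qquad
\P\bigl( \|x-p\| > \epsilon \|p\| \bigr) \ge \frac12 \, \P(Z > \epsilon^2).
\end{equation}
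\end{theorem}

\begin{proof}
We may fix the seed. For~(a), use the system of Lemma~\ref{instance} and
condition on $b$. By~(\ref{graph}) and Lemma~\ref{reduction}, a product with
$A$ can be obtained from at most one null query, and a product with $A^*$ from
at most one row query.

An iteration can be obtained from at most one double move. To see this, let
$\X$ be the sum of the current space $X$ and the span of all answers so far.
A null move with answer $w$ enlarges $\X$ to $\X + \spn(w)$. A double move
with answers $a$ and $w$ enlarges it to $\X + \spn(a)$. This also equals
$\X + \spn(w)$, because $w \in X + \spn(a)$ and $w \notin X$. By induction,
$\X$ is spanned by the original $X$ and by known null vectors of $A$. So $A$
is known on $\X$, which contains the answer to every row query.

The algorithm thus becomes a strategy with $l$ null moves and $k$ double
moves, after arbitrary moves are appended if it uses fewer. The conclusions of
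Lemma~\ref{game} are conditional on $\omega$, so the density in
Lemma~\ref{instance} does not affect them. Apply~(\ref{Y}) with $D = 1$,
$d = n-m$, $s = l$, and $g = 0$, and multiply by $h^2/\|p\|^2 = 1-\omega$.
By~(\ref{betas}), this gives $\bar{h}^2/\|p\|^2 \succeq Z_{l+m,k,0}$.
Now~(\ref{output}) gives~(\ref{lowerbounds}).

For~(b), use the system $(G, G\xi)$. Its law is the same in every orthonormal
basis of $\mathbb{C}^n$, so we may assume that the first $m$ probes span $X$.
The output and the solution are the same as for the system
$(G_1^{-1} G, \, G_1^{-1} G \xi)$, on which the answers to those $m$ probes
are known in advance. Part~(a) therefore applies with $l-m$ in place of $l$.

For~(c), use the same system as for~(a). The span of a block has a basis in
which all vectors but at most one yield answers orthogonal to the current $p$.
The strategy can find such a basis, since $a^* p = a^* c = y^* c$ when
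$c \in X$. These vectors can be handled by blind moves, which leave $p$
unchanged, and the remaining vector by a double move. Apply~(\ref{Y}) as
in~(a), but with $g = q$.
\end{proof}

The algorithm of Section~\ref{algorithm} makes every use of
Lemma~\ref{altitude} an equality.

\begin{theorem}
\label{attained}
Suppose that $k < m \le l$ and $l + k < n$, that $A_{m \times n}$ has full
rank, and that $b \ne 0$. Let $x_k$ and $c_k$ be the vectors computed in
Section~\ref{algorithm}.

Then, the squared distance from $p$ to the line through $x_k$ and $c_k$,
divided by $\|p\|^2$, has the law of $Z_{l,k,0}$. With the factors
of~(\ref{factors}) for $g = 0$,
\begin{equation}
\label{cg}
\frac{\|x_k - p\|^2}{\|p\|^2} \preceq \prod_{j=1}^k B_j.
\end{equation}
\end{theorem}

\begin{proof}
Both ratios depend only on $\X_0$, $p$, and the range $R$ of $A^*$. They are
unchanged by scaling $p$, or by applying one unitary map to all three. We may
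therefore fix $\X_0$ as the span of the first $l$ coordinate vectors, and draw
the system as in Lemma~\ref{instance}. Step~1 then consists of $l-m$ null
moves.

We claim that each later iteration is the double move with $y = c$. Suppose
that $j$ iterations are complete, and let $c$ be the vector of the current
configuration. The space $\X$ in the preceding proof is $\X_j$, and the null
answers span $N \cap \X_j$, where $N$ is the null space of $A$. Removing from
the original vector $(b,0)$ its components along the null answers gives a
solution in $\X_j$ orthogonal to $N \cap \X_j$, namely $c_j$. Removing the
components along the row answers as well gives $c = c_j - x_j$. Since
$\Pi_{\X_j} a_{j+1} = c_j$, the vector $a_{j+1} - x_j \in R$ has projection
$c$ onto $\X_j$. It is thus the answer to the row query $c$, as claimed.

After the row query $y = c$, the reduced vector $c'$ spans
$\spn(y,a) \ominus a$, so the null query may be taken to be $c'$.
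Lemma~\ref{altitude} and its dual therefore give the exact conditional law of
every ratio $r$. The conditioning used for~(\ref{chain}) shows that these
ratios are independent of each other and of the initial $\omega$. After
Step~1, the ratio $h^2/\|p\|^2$ is $B_0$, and the two queries of iteration $j$
contribute $B_j$ and $B'_j$. The final triangle has vertices $x_k$, $p$, and
$c_k$, up to translation, which proves the first assertion.

The current vector $p$ is the original one minus $x_j$. A null query leaves it
unchanged. A row query does not increase $\omega$, so
by~(\ref{triangle}) it multiplies $\|p\|^2$ by at most $r$. This
proves~(\ref{cg}).
\end{proof}

Letting $n$ tend to infinity in~(\ref{meanZ}) and~(\ref{lowerbounds}), and
taking expectations in~(\ref{cg}), we obtain the main result.

\begin{theorem}
\label{main}
Suppose that $k < m \le l$. Let $e(m,l,k)$ be the infimum over
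$(l,k)$-algorithms of the supremum of $\E \, \|x-p\|^2/\|p\|^2$ over all
$n > l+m+k$, all full-rank $A_{m \times n}$, and all $b \ne 0$. Define
$e_0(m,l,k)$ in the same way for basis-free algorithms.

Then,
\[
e_0(m,l,k) = \prod_{j=1}^k \frac{m-j}{l+j}, \qquad
e_0(m,l+m,k) \le e(m,l,k) \le e_0(m,l,k).
\]
\end{theorem}

\begin{remark}
Theorem~\ref{lower}(b) is also asymptotically sharp when $n$ is comparable to
$l$. The point of the line closest to $p$ is $x_k + \omega_k (c_k - x_k)$,
where~(\ref{triangle}) gives $1 - \omega_0 = B_0$ and
$1 - \omega_j = B'_j (1 - B_j \, \omega_{j-1})$. Define $\theta_k$ by the same
recursion with each factor replaced by its mean. The computable vector
$x_k + \theta_k (c_k - x_k)$ has squared relative error
\[
Z_{l,k,0} \left( 1 + \frac{(\omega_k - \theta_k)^2}{\omega_k (1-\omega_k)}
\right).
\]
If $k$ is fixed and $m/n$ and $l/n$ tend to distinct limits in $(0,1)$, then
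the beta variables concentrate, and this error divided by $\E \, Z_{l,k,0}$
tends to $1$ in probability. The rate in~(\ref{meanZ}) is then the one
in~\cite{lacotte-pilanci}.
\end{remark}

\begin{remark}
Lemma~\ref{game} also covers the overdetermined problem of minimizing
$\|A^* y - c\|$, which is the fourth step in~\cite{tygert}. Take $c \in X$,
and draw $R$ from $\mu_0$ conditioned on $\omega \ge 1/2$, so that
$h^2 \ge \|c-p\|^2/2$. If $y$ is produced with $l$ probes and $k < m-1$
iterations, count the formation of $A^* y$ as one more iteration; then
$\|A^* y - p\| \ge \bar{h}$. By~(\ref{Y}), as $n \to \infty$,
\[
\E \, \frac{\|A^* y - c\|^2 - \|p - c\|^2}{\|p - c\|^2}
\ge \frac{1 - o(1)}{2} \prod_{j=1}^{k+1} \frac{m-j}{l+m+j-1}.
\]
\end{remark}

\section{An algorithm which is not basis-free}
\label{example}

This section shows that the difference between parts~(a) and~(b) of
Theorem~\ref{lower} is real. The triangular factor of a sketch depends on the
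order and the form of the equations, and this dependence can be exploited for
every matrix $A$.

\begin{theorem}
\label{faster}
Suppose that $0 < \rho < 1$. Then, there are numbers $t > 0$ and
$0 < \rho' < \rho$ with the following property. Let $A_{m \times n}$ have full
rank, let $T_{l \times n}$ be Gaussian, and let $A T^* T A^* = L L^*$ be the
Cholesky factorization. Obtain $\tilde{L}$ by multiplying the last
$\lceil m/2 \rceil$ columns of $L$ by $\sqrt{1+t}$. Let $x_k$ be $A^*$ times
the $k$th conjugate gradient iterate for $A A^* y = b$ with preconditioner
$\tilde{L} \tilde{L}^*$, started from $0$. As $m \to \infty$ with
$m/l \to \rho$, with probability tending to $1$ uniformly in $n$ and $A$,
\begin{equation}
\label{fastrate}
\|x_k - p\|^2 \le 4 \, (\rho')^k \, \|p\|^2
\quad \hbox{for all $b$ and all $k$.}
\end{equation}
\end{theorem}

\begin{proof}
Write $A = L_0 Q^*$, where $Q$ has orthonormal columns and $L_0$ is lower
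triangular with positive diagonal. Replacing $A$ with $Q^*$ multiplies $L$ and
$\tilde{L}$ on the left by $L_0^{-1}$, and preserves the spectrum of the
preconditioned matrix. We may thus assume that $A A^* = I$. Put
$\lambda_\pm = (1 \pm \sqrt{\rho})^2$. If $\tilde{L} \tilde{L}^*$ has
condition number $\kappa$, the standard estimate~\cite{golub-van_loan} is
\[
\|x_k - p\| \le 2 \left( \frac{\sqrt{\kappa}-1}{\sqrt{\kappa}+1} \right)^k
\|p\|,
\]
and the fraction equals $\sqrt{\rho}$ when $\kappa = \lambda_+/\lambda_-$.
It suffices to bound $\kappa$ by a constant smaller than
$\lambda_+/\lambda_-$. Below, estimates hold with probability tending to $1$,
errors in matrices are in the spectral norm, and implied constants depend only
on $\rho$.

The Wishart matrix $L L^*/l$ equals $U \Lambda U^*$, where $\Lambda$ is
diagonal and $U$ is an independent Haar unitary matrix. Its extreme
eigenvalues tend to $\lambda_\pm$, and its spectral distribution tends to the
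Marchenko--Pastur law, which has a bounded density~\cite{bai-silverstein}. Let
$F$ consist of the first $\lfloor m/2 \rfloor$ columns of the identity. Since
$L$ is lower triangular, $F F^*$ is the projector onto the range of $L^* F$.
It follows that
\begin{equation}
\label{perturbed}
U^* \tilde{L} \tilde{L}^* U / l = \Lambda + t C, \qquad
C = \Lambda^{1/2} (I - \Pi) \Lambda^{1/2},
\end{equation}
where $\Pi$ projects onto the range of $\Lambda^{1/2} U^* F$. Without changing
the law of~(\ref{perturbed}), we may replace $U^* F$ with an independent
Gaussian matrix $\Gamma$ of the same size.

Fix a small $\eta > 0$. Let $J_\pm$ index the eigenvalues within $\eta$ of
$\lambda_\pm$, let $J = J_+ \cup J_-$, and let $K$ index the others. Then
$|J| = \bigoh(\eta m)$. Put $S = \Gamma_K^* \Lambda_K \Gamma_K$, where
$\Gamma_K$ consists of the rows indexed by $K$. The Woodbury identity gives
the principal submatrix
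\begin{equation}
\label{woodbury}
(I - \Pi)_{JJ} = \bigl( I + \Lambda_J^{1/2} \, \Gamma_J S^{-1} \Gamma_J^* \,
\Lambda_J^{1/2} \bigr)^{-1}.
\end{equation}
The matrix $\Gamma_K$ has at least $3m/4$ rows and at most $m/2$ columns. So
the eigenvalues of $S/m$, and hence also $\tau = \tr S^{-1}$, lie between two
positive constants.

Condition on $\Lambda$ and $S$. For a fixed unit vector $v$, the form
$v^* \Gamma_J S^{-1} \Gamma_J^* v$ is a sum of at most $m$ independent
exponential variables with weights $\bigoh(1/m)$, and has mean $\tau$. By
Bernstein's inequality, it deviates from $\tau$ by more than $\delta \le 1$
with probability at most $2 \exp(-\Omega(m \delta^2))$. A union bound over a
$1/4$-net of at most $81^{|J|}$ vectors gives
$\Gamma_J S^{-1} \Gamma_J^* = \tau I + \bigoh(\sqrt{\eta})$.
By~(\ref{woodbury}),
\[
C_{J_\pm J_\pm} = \frac{\lambda_\pm}{1 + \tau \lambda_\pm} \, I
+ \bigoh(\sqrt{\eta}).
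\]

Take $t = \eta^{3/2}$. Let $v$ be a unit vector whose part outside $J_+$ has
norm $\sigma$. Since $\|C\| = \bigoh(1)$,
\[
v^* (\Lambda + tC) v \le \lambda_+ + o(1) - \eta \sigma^2
+ t \left( \frac{\lambda_+}{1 + \tau \lambda_+} + \bigoh(\sqrt{\eta})
+ \bigoh(\sigma) \right).
\]
The maximum over $\sigma$ of $-\eta \sigma^2 + \bigoh(t \sigma)$ is
$\bigoh(t^2/\eta) = \bigoh(t \sqrt{\eta})$. The same argument with $J_-$
bounds the least eigenvalue from below. Hence
\[
\kappa \le \frac{\lambda_+}{\lambda_-} \cdot
\frac{1 + t/(1 + \tau \lambda_+) + \bigoh(t \sqrt{\eta})}
     {1 + t/(1 + \tau \lambda_-) - \bigoh(t \sqrt{\eta})} + o(1).
\]
The difference $1/(1 + \tau \lambda_-) - 1/(1 + \tau \lambda_+)$ exceeds a
positive constant which does not depend on $\eta$. Choosing $\eta$ small
enough completes the proof.
\end{proof}

\begin{remark}
Choose $\rho''$ with $\rho' < \rho'' < \rho$, and fix $k$ with
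$4 (\rho')^k < (\rho'')^k$. If $l'' = \lfloor m/\rho'' \rfloor$ and
$n/m \to \infty$, then $Z_{l'',k,0} \to (\rho'')^k$ in probability. By
Theorem~\ref{lower}(b), every basis-free $(l'',k)$-algorithm then
violates the bound in~(\ref{fastrate}) on some system with probability at
least $1/2 - o(1)$, although $l'' - l$ is proportional to $m$. In particular,
$l+m$ cannot be replaced by $l + o(m)$ in Theorem~\ref{lower}(a).
\end{remark}

\section{Computational costs}
\label{costs}

This section restates the bounds as numbers of iterations. The corollary below
also shows that applying $A^*$ to blocks of vectors does not reduce the order
of the number of rounds, unless the blocks contain a constant fraction of $m$
vectors in total.

\begin{corollary}
\label{rounds}
Suppose that $l \ge m \ge 8$ and $n \ge 5l$. Suppose further that an algorithm
makes at most $l$ products with $A$, makes at most $m/4$ products with $A^*$
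in at most $k$ blocks, and achieves~(\ref{goal}) with probability at least
$3/4$ for every full-rank system.

Then,
\[
k \ge \frac{\log(1/(4 \epsilon^2))}{\log(12 \, l/m)}.
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{lower}(c) with $q = \lfloor m/4 \rfloor$; we may assume
that $k \le q$. By~(\ref{lowerbounds}), $\P(Z \le \epsilon^2) \ge 1/2$.
By~(\ref{betas}), the factors of $Z = Z_{l+m,k,q}$ satisfy
\[
\E \, \frac{1}{B_j} = \frac{l+m+j-1}{m-q-j-1} \le \frac{6l}{m}, \qquad
\E \, \frac{1}{B'_j} = \frac{n-m+q+j}{n-l-m-j-1} \le 2, \qquad
\E \, \frac{1}{B_0} \le 2.
\]
Markov's inequality for $1/Z$ gives $1/2 \le 2 \epsilon^2 (12 \, l/m)^k$.
\end{proof}

The same proof, with Theorem~\ref{lower}(a), gives this bound for every
$(l,k)$-algorithm with $k \le m/4$. In the other direction, for $l > m$,
(\ref{cg}) and Markov's inequality show that
$k = \lceil \log(4/\epsilon^2)/\log(l/m) \rceil$ iterations
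achieve~(\ref{goal}) with probability at least $3/4$, provided that $k < m$.

The bounds are close at practical sizes. One of the experiments
in~\cite{tygert} has $m = 512$, $n = 16384$, and $l = 2048$. Consider a
worst-case root-mean-square relative error of $10^{-8}$ for these dimensions.
Evaluating~(\ref{meanZ}) shows that every algorithm needs at least $21$
iterations, and that every basis-free algorithm needs at least $25$.
By~(\ref{cg}), the algorithm of Section~\ref{algorithm} needs at most $26$.

\section{Conclusion}
\label{conclusions}

In the worst case over large $n$, conjugate gradients with a random
orthonormal sketch are exactly optimal among basis-free algorithms, and no
other algorithm gains more than would $m$ additional vectors in the sketch. A
gain of that order is possible for a sufficiently large fixed number of
iterations.

We have not determined the constant in this gain. When $m/l \to \rho$ and
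$n/l \to \infty$, our results place the best rate of convergence between
$\rho/(1+\rho)$ and a number $\rho' < \rho$, which we have not tried to
optimize. Our proofs treat only complex systems, since the volume computation
in Lemma~\ref{altitude} does not carry over verbatim to real ones. The lower
bounds also say nothing about algorithms which use the entries of $A$ other
than through products with vectors.

\end{document}
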